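\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\setlist[enumerate]{label=(\alph*),font=\normalfont,topsep=1ex,parsep=0ex}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\calF{\mathcal F}
\newcommand\calR{\mathcal R}
\newcommand\val{\mathsf V}
\newcommand\NP{\mathsf{NP}}
\newcommand\RP{\mathsf{RP}}
\newcommand\norm[1]{\Vert#1\Vert}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
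\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{Sharp limits for the globalization of over-determined linear complementarity systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levenberg--Marquardt methods for over-determined complementarity systems are usually globalized by descent on a squared residual, which only yields stationary points. We determine how small a residual can be guaranteed at all. We consider systems with affine data and bounded polyhedral constraints, any continuous separable residual, and any continuous separable regularity condition on pairs of feasible points, imposed up to an arbitrarily small tolerance. Unless $\NP=\RP$, the best mean residual which polynomial-time algorithms can guarantee is, up to an arbitrarily small error, the value of an extremal problem over one-step martingales. It is reached by a projection method whose direction is computed blockwise and whose number of steps does not depend on the dimension.

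In three cases, we compute the sharp constants and remove the tolerance. A global error bound permits polynomial-time solution to any fixed accuracy if its constant is below $\sqrt2$ for the minimum function, or below $1+\sqrt2$ for the Fischer--Burmeister function, and does not above these values. For inconsistent systems, a one-sided inverse Lipschitz estimate with constant $L\in(1,\sqrt2)$ for the minimum residual yields the optimal factor $1/(2-L^2)$ for the squared residual. For handicap $\kappa\in(0,1/4)$, the optimal factor for the least complementarity gap is $(1+4\kappa)/(1-4\kappa)$.
\end{abstract}

\noindent\textbf{MSC:} 90C33, 90C60, 49M15, 68Q17

\section{Introduction}\label{sec:introduction}

For more than three decades, complementarity systems have been solved by rewriting them as nonsmooth equations, see \cite{FacchineiPang2003}. The conditions $a\geq0$, $b\geq0$, $ab=0$ are replaced by $\varphi(a,b)=0$, where $\varphi$ is typically one of the NCP-functions
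\begin{equation}\label{eq:NCP}
	\varphi_{\min}(a,b):=\min(a,b),\qquad
	\varphi_\textup{FB}(a,b):=a+b-\sqrt{a^2+b^2}.
\end{equation}
The second one is the Fischer--Burmeister (FB) function from \cite{Fischer1992}. Newton-type steps provide local fast convergence, and descent on the squared residual provides globalization. For square systems, this is well justified, since a $P_0$-property makes each stationary point of the squared FB residual a solution, see \cite{DeLucaFacchineiKanzow1996}. Moreover, square linear systems are solvable in time polynomial in the input size and the so-called handicap, see \cite{KojimaEtAl1991} and, for recent work, \cite{NagyVegh2026,MaVeghVladu2026}. Counterparts of the $P$-property and of sufficiency for rectangular systems are studied in \cite{Gowda1996}.

Jolaoso, Mehlitz, and Zemkoho \cite{JMZ2023} developed nonsmooth Levenberg--Marquardt (LM) methods for \emph{over-determined} complementarity systems, which arise as stationarity conditions in bilevel optimization. They prove local fast convergence, but their global theory ends with stationarity for the squared FB residual. Many of their test runs stall at stationary points which are not solutions. They also report that the bilevel systems frequently have no solution, in which case a small residual is all one can ask for. This raises a basic question. Given a residual and a regularity assumption, what can \emph{any} efficient globalization guarantee, and which one is best?

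We answer this question for systems with affine data and bounded polyhedral constraints. The residual is the mean of an arbitrary continuous function over the blocks of the system. The regularity assumption is a finite list of inequalities for means of continuous functions of two feasible points, imposed up to a small tolerance $\delta$. Monotonicity, bounded handicap, and inverse Lipschitz estimates for the residual are of this form. With these data, we associate a function $\val$ which is defined by an extremal problem on a single block. Our main result has two parts.
\begin{enumerate}
	\item For each $c\geq0$ and $\varepsilon>0$, there are $\delta>0$ and a blockwise projection method which, on all regular systems with least residual at most $c+\delta$, reaches the residual $\val(c)+\varepsilon$. The number of steps does not depend on the system, see Theorem~\ref{thm:upper}.
	\item Unless $\NP=\RP$, no polynomial-time algorithm reaches $\val(c)-\varepsilon$ on these systems, however small $\delta>0$ is, see Theorem~\ref{thm:lower}.
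\end{enumerate}
Thus, the design of an optimal globalization reduces to the choice of one vector field on one block. In particular, the nearly solvable systems of a class can be solved to any fixed accuracy if and only if $\val(0)=0$.

We then treat three concrete classes, for which the hard instances satisfy the respective assumption exactly. Theorem~\ref{thm:error_bound} gives the critical error bound constants $\sqrt2$ and $1+\sqrt2$ of the two functions in \eqref{eq:NCP}. Theorem~\ref{thm:inconsistent} gives the optimal factor $1/(2-L^2)$ for the squared minimum residual under a one-sided inverse Lipschitz estimate with constant $L\in(1,\sqrt2)$. Here, descent on the residual may fail, and the optimal field we exhibit is not a gradient. Theorem~\ref{thm:handicap} shows that, for handicap $\kappa\in(0,1/4)$, each stationary point of the complementarity gap is optimal up to the factor $(1+4\kappa)/(1-4\kappa)$, and that no polynomial-time algorithm does better unless $\NP=\RP$.

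Let us name the closest earlier work. Raghavendra \cite{Raghavendra2008} proved, under the unique games conjecture, that one relaxation is optimal for all constraint satisfaction problems, and our theorem is of a similar type. The conversion of a symmetric example into a lower bound is Vondr\'ak's symmetry gap technique for submodular functions \cite{Vondrak2013}. Dobzinski and Vondr\'ak \cite{DobzinskiVondrak2012} made it computational by means of uniquely satisfiable formulas and list decoding. Consistency tests are expressed by real linear equations in \cite{GRSW2016,BrietRegevSaket2017}. Our reduction needs more, namely an explicit polytope \emph{all} of whose secants obey the regularity assumption. We obtain it from a homogeneous rigidity estimate, see Theorem~\ref{thm:rigidity}. The proof adapts the low-degree encodings and tests of \cite{BFL1991,BFLS1991} and borrows Kitaev's unary clock \cite{KitaevShenVyalyi2002}. It is self-contained and does not use the PCP theorem. The positive part combines the duality of martingale transport \cite{BHP2013} with the regret estimate of \cite{Zinkevich2003}.

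We proceed as follows. Section~\ref{sec:preliminaries} introduces the model and the function $\val$. The globalization is analyzed in Section~\ref{sec:upper}, and its optimality is shown in Section~\ref{sec:lower}. Section~\ref{sec:applications} contains the three applications, and Section~\ref{sec:conclusions} lists some open questions.

\section{Notation and preliminaries}\label{sec:preliminaries}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, the $\ell_1$-norm is $|\cdot|_1$, and $\mathtt e$ is the all-ones vector. We write $\avg$ for the arithmetic mean over a finite set and $\E$ for the expectation. A block dimension $p$ is fixed, and $Q:=[-1,1]^p$. For vectors $z=(z_1,\ldots,z_n)$ and $z'$ with blocks in $\R^p$, we set
\[
	\langle z,z'\rangle:=\avg_i z_i^\top z_i',\qquad \norm z:=\langle z,z\rangle^{1/2}.
\]
The same normalization is used for scalar blocks. The projection onto a nonempty closed convex set $\Omega$ is $\Pi_\Omega$.

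A Boolean formula in conjunctive normal form with at most three literals per clause is called \emph{unambiguous} if it has at most one satisfying assignment. By the theorem of Valiant and Vazirani \cite{ValiantVazirani1986}, a polynomial-time algorithm which decides satisfiability of unambiguous formulas yields $\NP=\RP$. We call a task \emph{hard} if a polynomial-time algorithm for it yields $\NP=\RP$.

We use two standard facts. First, a nonzero polynomial of total degree $D$ over the field $\F_q$ vanishes on at most a fraction $D/q$ of the points (Schwartz--Zippel lemma). Second, the variance of a real function on $\F_q^M$ is at most the sum, over the $M$ coordinate directions, of its mean variance on the lines of that direction (Efron--Stein inequality).

\subsection{Regular systems and admissible pairs}

A \emph{system} is a set
\[
	\Omega=\{z\in Q^n\,|\,\exists y\colon\ Az+By\leq b\}
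\]
given by rational data. We fix continuous functions $r\colon Q\to[0,\infty)$ and $\psi\colon Q\times Q\to\R^l$ such that $r$ has a zero and $\psi(x,x)\geq0$ for all $x\in Q$. The residual and the least residual are
\[
	\calR(z):=\avg_i r(z_i),\qquad \calR^*(\Omega):=\inf_{z\in\Omega}\calR(z).
\]

\begin{definition}
	For $\delta\geq0$, a system $\Omega$ is $\delta$-regular if $\avg_i\psi(z_i,z_i')\geq-\delta\mathtt e$ holds for all $z,z'\in\Omega$.
\end{definition}

\begin{example}
	Consider a mixed linear complementarity system with any number of equations and with bounded variables. After scaling, let $z_i=(a_i,b_i)\in[-1,1]^2$ be its $i$-th complementary pair, let $\Omega$ be described by the linear constraints, and take $r:=\varphi^2$ for an NCP-function $\varphi$. The solutions are the zeros of $\calR$ in $\Omega$. Once bounds are added, this covers the bilevel stationarity system of \cite[Section~5]{JMZ2023} for quadratic objectives, affine constraints, and a fixed penalty parameter.

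	For $x=(a,b)$ and $x'=(a',b')$, set $\pi:=(a-a')(b-b')$. Then $\psi:=\pi$ describes monotonicity, $\psi:=\pi+4\kappa\max(\pi,0)$ describes handicap at most $\kappa$, and $\psi:=L^2(\varphi(x)-\varphi(x'))^2-|x-x'|^2$ describes an inverse Lipschitz estimate for the residual.
\end{example}

For random vectors $U,X$ in $Q$ and $\theta\in[0,1]$, we write $X_\theta:=U+\theta(X-U)$.

\begin{definition}
	A pair $(U,X)$ of random vectors in $Q$ is admissible if
	\[
		\E[X\,|\,U]=U,\qquad
		\forall\theta,\theta'\in[0,1]\colon\quad \E\,\psi(X_\theta,X_{\theta'})\geq0.
	\]
	For $c\geq0$, we set
	\[
		\val(c):=\sup\{\E\,r(U)\,|\,(U,X)\text{ admissible},\ \E\,r(X)\leq c\}.
	\]
\end{definition}

Constant pairs $U=X$ are admissible, so $\val(c)$ is finite and nonnegative. One may view an admissible pair as a regular system which is just the segment from $U$ to $X$, with one block per outcome. The martingale property gives $\E\,w(U)^\top(X-U)=0$ for every bounded measurable $w$. Hence, $U$ is stationary for all smooth separable merit functions at the same time.

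\section{A globalization based on separable fields}\label{sec:upper}

For a bounded function $w\colon Q\to\R^p$, we set $\mathbf w(z):=(w(z_1),\ldots,w(z_n))$.

\begin{algorithm}[Projection method with a separable field]\label{alg:field}
	Given $z^0\in\Omega$, a field $w$, a step size $t>0$, and an integer $K$, compute
	\[
		z^{k+1}:=\Pi_\Omega\bigl(z^k-t\,\mathbf w(z^k)\bigr),\qquad k=0,\ldots,K-1,
	\]
	and return an iterate with smallest residual.
\end{algorithm}

For $w=\nabla r$, this is the projected gradient method for $\calR$. The guarantees below persist if projected LM steps are started from the iterates and the best point found is returned. The next estimate is the one from \cite{Zinkevich2003}.

\begin{lemma}\label{lem:regret}
	Let $\varepsilon,\omega>0$, $|w|\leq\omega$ on $Q$, $t:=\varepsilon/\omega^2$, and $K\geq4p\omega^2/\varepsilon^2$. Then, for each $\bar z\in\Omega$, some iterate satisfies $\langle\mathbf w(z^k),z^k-\bar z\rangle\leq\varepsilon$.
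\end{lemma}
\begin{proof}
	As the projection is nonexpansive,
	\[
		\norm{z^{k+1}-\bar z}^2\leq\norm{z^k-\bar z}^2-2t\langle\mathbf w(z^k),z^k-\bar z\rangle+t^2\omega^2.
	\]
	Summation and $\norm{z^0-\bar z}^2\leq4p$ show that the mean of the $K$ inner products is at most $2p/(tK)+t\omega^2/2\leq\varepsilon$.
\end{proof}

The right field is the multiplier of the martingale constraint. For $u,x\in Q$, we write $x_\theta:=u+\theta(x-u)$.

\begin{lemma}\label{lem:duality}
	For $c\geq0$ and $\varepsilon>0$, there are a polynomial map $w$ with rational coefficients, a number $\lambda_0\geq0$, and finitely many $\lambda_j\in\R^l_+$ and $\theta_j,\theta_j'\in[0,1]$ such that, for all $u,x\in Q$,
	\begin{equation}\label{eq:certificate}
		r(u)+w(u)^\top(x-u)+\lambda_0(c-r(x))+\sum_j\lambda_j^\top\psi(x_{\theta_j},x_{\theta_j'})\leq\val(c)+\varepsilon.
	\end{equation}
\end{lemma}
\begin{proof}
	Let $\mathcal Y$ be the convex cone of all functions
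	\[
		f(u,x)=w(u)^\top(x-u)+\lambda_0(c-r(x))+\sum_j\lambda_j^\top\psi(x_{\theta_j},x_{\theta_j'})
	\]
	with continuous $w$ and nonnegative multipliers. Let $\mathcal P$ be the weak* compact convex set of probability measures on $Q\times Q$. For $\nu\in\mathcal P$, the infimum of $\int f\,\mathrm d\nu$ over $\mathcal Y$ is $0$ if $\nu$ is the law of an admissible pair with $\E\,r(X)\leq c$, and it is $-\infty$ otherwise. Sion's minimax theorem \cite{Sion1958} gives
	\[
		\val(c)=\max_{\nu\in\mathcal P}\inf_{f\in\mathcal Y}\int\bigl(r(u)+f(u,x)\bigr)\,\mathrm d\nu
		=\inf_{f\in\mathcal Y}\max_{u,x\in Q}\bigl(r(u)+f(u,x)\bigr).
	\]
	It remains to pick a nearly optimal $f$ and to approximate its field $w$ uniformly by a rational polynomial map.
\end{proof}

\begin{theorem}\label{thm:upper}
	For $c\geq0$ and $\varepsilon>0$, there are $\delta>0$, a polynomial field $w$, a step size $t$, and an integer $K$, depending only on $r,\psi,c,\varepsilon$, with the following property. For each $\delta$-regular system with $\calR^*(\Omega)\leq c+\delta$ and each $z^0\in\Omega$, Algorithm~\ref{alg:field} returns a point with
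	\[
		\calR(z)\leq\val(c)+\varepsilon.
	\]
	For fixed $r,\psi,c,\varepsilon$, such a point can be computed in polynomial time.
\end{theorem}
\begin{proof}
	We may assume that $\varepsilon$ is rational. Apply Lemma~\ref{lem:duality} with $\varepsilon/4$, and choose $\delta$ such that $\delta(\lambda_0+\sum_j|\lambda_j|_1)\leq\varepsilon/4$. Let $\bar z$ minimize $\calR$ on $\Omega$, and let $z\in\Omega$. We average \eqref{eq:certificate} over $(u,x):=(z_i,\bar z_i)$. Since all points $z+\theta(\bar z-z)$ belong to $\Omega$, regularity yields
	\[
		\calR(z)\leq\val(c)+\varepsilon/2+\langle\mathbf w(z),z-\bar z\rangle.
	\]
	Lemma~\ref{lem:regret}, applied with $\varepsilon/4$ and a rational bound $\omega$, provides an iterate with residual at most $\val(c)+3\varepsilon/4$.

	The starting point is found by linear programming. Each of the $K$ projections is a rational convex quadratic program, which is solvable exactly in polynomial time, see \cite{KozlovTarasovKhachiyan1979}. Finally, we compare the iterates by means of a fixed rational polynomial which differs from $r$ by at most $\varepsilon/8$ on $Q$. This costs at most $\varepsilon/4$.
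\end{proof}

\section{Optimality of the globalization}\label{sec:lower}

Our aim is to hide an admissible pair in a polytope. The endpoint $X$ will be present only if a given formula is satisfiable, and it will then encode the satisfying assignment.

\subsection{An encoding of formulas}\label{sec:encoding}

Fix a rational $\varepsilon\in(0,1)$ and an unambiguous formula $\Theta$ with $N\geq3$ variables. We set
\[
	h:=\lceil(\log_2N)^{1/5}\rceil,\quad
	\ell:=\lceil\log N/\log h\rceil,\quad
	m:=3\ell,\quad M:=2m,\quad d:=2h.
\]
Note that $M\geq6$ and $d\geq4$. Let $q$ be the least prime with
\begin{equation}\label{eq:field_size}
	q\geq1500\,M^8d^2/\varepsilon^2,
\end{equation}
let $\F:=\F_q$, and let $H:=\{0,\ldots,h-1\}\subset\F$. After adding variables which are forced to be false, we may index the variables of $\Theta$ by $H^\ell$.

For $t=(t^1,t^2,t^3)\in(H^\ell)^3$ and $a\in\{0,1\}^3$, consider the attempt to give the variable $t^j$ the value $a_j$ for $j=1,2,3$. We set $C(t,a):=0$ if this is consistent and satisfies all clauses whose variables are among $t^1,t^2,t^3$. Otherwise, $C(t,a):=1$. We extend $C$ to the polynomial over $\F$ which has degree less than $h$ in each coordinate of $t$ and at most $1$ in each $a_j$.

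We work with tuples $P=(A_1,A_2,A_3,W_0,\ldots,W_3)$ of polynomials in $x=(t,s)\in\F^m\times\F^m$ of \emph{individual degree} at most $d$, i.e., of degree at most $d$ in each coordinate. Set
\[
	c_0:=C(t,A_1,A_2,A_3),\qquad c_\nu:=A_\nu^2-A_\nu\quad(\nu=1,2,3).
\]
The operator $\Red_j$ takes the remainder modulo $\prod_{a\in H}(t_j-a)$. For $j=0,\ldots,m$, the operator $D_j$ keeps the monomials which contain $s_j$ but not $s_{j+1}$. Here, $s_0$ counts as always present and $s_{m+1}$ as always absent. We impose the following identities.
\begin{enumerate}[label=(I\arabic*)]
	\item For each $j\in\{1,2,3\}$ and each coordinate $x_i$, the part of $A_j$ of degree at least $h$ in $x_i$ vanishes if $x_i$ belongs to $t^j$. Otherwise, the part of degree at least $1$ in $x_i$ vanishes.
	\item For $\nu=0,\ldots,3$ and $j=1,\ldots,m$,
	\[
		D_0W_\nu=c_\nu,\qquad D_jW_\nu=s_j\Red_jD_{j-1}W_\nu,\qquad D_mW_\nu=0.
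	\]
\end{enumerate}

\begin{lemma}\label{lem:identities}
	If $\Theta$ is satisfiable, exactly one tuple $P^*$ satisfies \textup{(I1)} and \textup{(I2)}. Otherwise, there is none.
\end{lemma}
\begin{proof}
	By (I1), $A_j$ depends on $t^j$ only and is determined by its values on $H^\ell$. Then $c_\nu$ depends on $t$ only and has individual degree at most $2h-2$. Write $W_\nu=V_0+\ldots+V_m$, where $V_j$ collects the monomials containing $s_1,\ldots,s_j$ but not $s_{j+1}$. The first identity of (I2) says $V_0=c_\nu$. In the second one, we compare the monomials which contain $s_1,\ldots,s_{j-1}$ and find $V_j=s_j\Red_jV_{j-1}$. Hence,
	\[
		V_j=s_1\cdots s_j\Red_j\cdots\Red_1c_\nu.
	\]
	Conversely, this choice gives $D_jW_\nu=V_j$ and satisfies the first two identities. The third one then holds if and only if $c_\nu$ vanishes on $H^m$. Finally, $c_0,\ldots,c_3$ vanish on $H^m$ if and only if $A_1,A_2,A_3$ restrict to one and the same satisfying assignment.
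\end{proof}

Each identity has the form $\Phi(P)=0$, where $\Phi(P)$ has total degree at most $4dM$ for every tuple $P$. The map $\Phi$ is built from ring operations and from operators which act on at most four coordinates altogether. The largest set needed is $\{s_{j-1},s_j,s_{j+1},t_j\}$. Thus, we can fix a set $I_\Phi$ of four coordinates such that $\Phi$ commutes with the substitution of values for all other coordinates.

A \emph{flat} is a subset of $\F^M$ on which four coordinates are free and the others are fixed. A \emph{line} has one free coordinate. A \emph{label} of a flat $E$ is a $7$-tuple of polynomials in its free coordinates, of individual degree at most $d$, which satisfies the restrictions to $E$ of all identities for which $I_\Phi$ is the set of free coordinates. We view labels as maps $E\to\F^7$. Two distinct labels agree on at most a fraction $4d/q$ of $E$. If $\Theta$ is satisfiable, $P^*|_E$ is called the \emph{canonical} label of $E$. Otherwise, no label is canonical.

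A real family $\Delta=(\Delta_{E,\alpha})$, indexed by the flats $E$ and their labels $\alpha$, is called \emph{consistent} if, for each point or line $S$ and each map $\beta\colon S\to\F^7$, the marginal
\[
	\Delta_S(\beta):=\sum_{\alpha\colon\alpha|_S=\beta}\Delta_{E,\alpha}
\]
is the same for all flats $E\supset S$. We set $\Delta_E:=(\Delta_{E,\alpha})_\alpha$ and define
\[
	Y:=\{y\geq0\,|\,y\text{ consistent},\ |y_E|_1=1\text{ for all }E\}.
\]
If $\Theta$ is satisfiable, the indicator $y^*$ of the canonical labels belongs to $Y$.

For fixed $\varepsilon$, the linear description of $Y$ is computable in polynomial time. Indeed, we have $M=O(\log N/\log\log N)$ and $\log q=O(\log\log N)$, so there are $N^{O(1)}$ flats. Each has at most $q^{7(d+1)^4}=N^{o(1)}$ candidate labels, and $C$ has at most $8(hN)^3$ monomials.

\subsection{A rigidity estimate}

We need a test for individual degree in the spirit of \cite{BFL1991,BFLS1991} and include a short proof. For maps on a finite set, $\dist$ is the fraction of points where they differ.

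\begin{lemma}\label{lem:low_degree}
	Let $M\geq1$ be arbitrary, and let $f,f_1,\ldots,f_M\colon\F^M\to\F^7$ be such that $f_i$ is polynomial of degree at most $d$ on each line of direction $i$. Suppose that
	\[
		\sigma:=\sum_{i=1}^M\bigl(\dist(f,f_i)+d/q\bigr)\leq\frac1{4d+6}.
	\]
	Then $\dist(f,g)\leq2\sigma$ holds for a polynomial map $g$ of individual degree at most $d$.
\end{lemma}
\begin{proof}
	The case $M=1$ is clear, and we use induction. For $a\in\F$, let $\dist_a$ be the distance on the slice $x_M=a$, and set
	\[
		\sigma_a:=\sum_{i<M}\bigl(\dist_a(f,f_i)+d/q\bigr),\qquad e_a:=\sigma_a+\dist_a(f,f_M).
	\]
	The mean of $e_a$ is $\sigma-d/q$. At least $d+1$ slices satisfy $e_a\leq\sigma$, as the mean would otherwise exceed $\sigma(1-d/q)\geq\sigma-d/q$. On each of them, induction gives a polynomial map $g_a$ with $\dist_a(f,g_a)\leq2\sigma_a$, so that $\dist_a(f_M,g_a)\leq2\sigma$. Let $g$ interpolate $d+1$ of these maps in $x_M$. Then $g=f_M$ on each line of direction $M$ on which they agree in these slices. Thus,
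	\[
		\tau:=\dist(f,g)\leq\sigma+2(d+1)\sigma\leq1/2.
	\]
	On a line of direction $i$, the maps $g$ and $f_i$ either coincide or agree in at most $d$ points. In both cases, the indicator of $\{f\neq g\}$ is constant on the line, apart from $d$ points and the points where $f\neq f_i$. Its mean variance on these lines is, therefore, at most $\dist(f,f_i)+d/q$. The Efron--Stein inequality gives $\tau(1-\tau)\leq\sigma$, and $\tau\leq2\sigma$ follows.
\end{proof}

The next result says that only canonical labels can carry a noticeable share of the mass. It allows for entries of both signs and is homogeneous. This will enable us to remove the tolerance in Section~\ref{sec:applications}.

\begin{theorem}\label{thm:rigidity}
	Let $\Delta$ be consistent. For each flat $E$, let $\mu_E$ be the maximum of $|\Delta_{E,\alpha}|$ over all noncanonical labels $\alpha$, or $0$ if there are none. Then
	\[
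		\avg_E\mu_E^2\leq\varepsilon^2\avg_E|\Delta_E|_1^2.
	\]
\end{theorem}
\begin{proof}
	For $x\in\F^M$, we measure the collisions at $x$ by
	\[
		\chi(x):=\sum_{E\ni x}\ \sum_{\alpha\neq\alpha'\colon\alpha(x)=\alpha'(x)}|\Delta_{E,\alpha}|\,|\Delta_{E,\alpha'}|,
	\]
	where the inner sum runs over ordered pairs. Each point lies in $\binom M4\leq M^4/4$ flats, so
	\begin{equation}\label{eq:collisions}
		\avg_x\chi(x)\leq\frac{M^4d}{q}\avg_E|\Delta_E|_1^2.
	\end{equation}
	Set $\zeta:=1/(100Md)$, and note that $d/q\leq\zeta$. Fix a base point $b\in\F^M$. For $x\in\F^M$, the points $x^{(j)}:=(x_1,\ldots,x_j,b_{j+1},\ldots,b_M)$, $j=0,\ldots,M$, form a path from $b$ to $x$. Define $\eta=\eta(b)\geq0$ by
	\[
		\eta^2:=\zeta^{-1}\sum_{j=0}^M\avg_x\chi(x^{(j)}).
	\]
	We call $x$ \emph{good} if $\chi(x)\leq\eta^2$, and \emph{reachable} if all $x^{(j)}$ are good. The point $b$ is reachable. By Markov's inequality, at most a fraction $\zeta$ of all points is not reachable. We claim that, for $a_0\in\F^7$,
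	\begin{equation}\label{eq:claim}
		|\Delta_b(a_0)|>(2M+2)\eta\quad\Longrightarrow\quad\Theta\text{ is satisfiable and }a_0=P^*(b).
	\end{equation}
	Replacing $\Delta$ by $-\Delta$ if necessary, we assume $\Delta_b(a_0)>(2M+2)\eta$.

	\emph{Step 1: Dominant labels.}
	Let $x$ be good, $E\ni x$, and $a\in\F^7$. Among the entries $\Delta_{E,\alpha}$ with $\alpha(x)=a$, delete one of largest modulus, and let $\varsigma$ be the sum of the remaining moduli. Each remaining entry collides with entries of total modulus at least $\varsigma$. Hence, $\varsigma^2\leq\chi(x)$, i.e., $\varsigma\leq\eta$. In particular,
	\begin{equation}\label{eq:isolated}
		|\Delta_{E,\alpha}|>\eta\quad\Longrightarrow\quad|\Delta_x(\alpha(x))-\Delta_{E,\alpha}|\leq\eta.
	\end{equation}
	Now let $\Delta_x(a)>2\eta$. Then exactly one label $\alpha$ of $E$ satisfies $\alpha(x)=a$ and $\Delta_{E,\alpha}>\eta$. We call it \emph{dominant} at $(x,a)$. It satisfies $\Delta_{E,\alpha}\geq\Delta_x(a)-\eta$ and has two further properties.
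	\begin{enumerate}[label=(\roman*)]
		\item For a line $S$ with $x\in S\subset E$, we have $\Delta_S(\alpha|_S)\geq\Delta_x(a)-\eta>\eta$, while $|\Delta_S(\beta)|\leq\eta$ for every other $\beta$ with $\beta(x)=a$. By consistency, $\alpha|_S$ does not depend on the flat $E\supset S$.
		\item If $x'\in E$ is good, \eqref{eq:isolated} gives $\Delta_{x'}(\alpha(x'))\geq\Delta_x(a)-2\eta$. Whenever $\Delta_{x'}(\alpha(x'))>2\eta$, the label $\alpha$ is also dominant at $(x',\alpha(x'))$.
	\end{enumerate}

	\emph{Step 2: Transport.}
	For reachable $x$, we define $P(x)$ along its path. We start with $P(b):=a_0$. Then $P(x^{(j)})$ is the value at $x^{(j)}$ of the label which is dominant at $(x^{(j-1)},P(x^{(j-1)}))$ in a flat containing both points. By (i), the choice of the flat is irrelevant. By (ii), we have
	\[
		\Delta_{x^{(j)}}(P(x^{(j)}))>(2M+2-2j)\eta\geq2\eta,
	\]
	so the construction can be continued. The path of $x^{(j)}$ is an initial part of the path of $x$, so $P$ is well defined. For reachable $x\in E$, let $\alpha_{E,x}$ be the label which is dominant at $(x,P(x))$. By (ii), two reachable points $x,x'\in E$ satisfy $\alpha_{E,x}=\alpha_{E,x'}$ as soon as $\alpha_{E,x}(x')=P(x')$. If they lie on a common line, (i) shows that this property does not depend on $E$, and we then call them \emph{linked}.

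	Any two reachable points $x,x'$ on a common line are linked. To see this, we show by induction that $x^{(j)}$ and $x'^{(j)}$ are linked. This is trivial for $j=0$. The four points $x^{(j)}$, $x^{(j-1)}$, $x'^{(j-1)}$, $x'^{(j)}$ lie in one flat. Consecutive ones are linked, by construction or by the induction hypothesis. Hence, all four have the same dominant label in this flat.

	\emph{Step 3: Decoding.}
	Extend $P$ by zero to $\F^M$. By Step~2, on the reachable points of each line, $P$ agrees with a polynomial map of degree at most $d$. Lemma~\ref{lem:low_degree} applies with $\sigma\leq2M\zeta=1/(50d)$. It yields $g$ of individual degree at most $d$ such that
	\[
		G:=\{x\,|\,x\text{ reachable},\ P(x)=g(x)\}
	\]
	has density at least $1-\zeta-4M\zeta\geq49/50$.

	Fix an identity $\Phi$. Choose $x$ uniformly, let $E$ be the flat through $x$ with free coordinates $I_\Phi$, and choose $x'\in E$ uniformly. Changing one coordinate at a time, we join $x$ to $x'$ by five uniformly distributed points. With probability at least $9/10$, all of them lie in $G$, and Step~2 then gives $\alpha_{E,x}(x')=g(x')$. If $g|_E$ is not a label, this equality has conditional probability at most $4d/q\leq1/2$. Hence, $g|_E$ is a label for at least $4/5$ of these flats, and $\Phi(g)$ vanishes on at least $4/5$ of $\F^M$. As $4dM/q\leq1/100$, we find $\Phi(g)=0$. By Lemma~\ref{lem:identities}, $\Theta$ is satisfiable and $g=P^*$.

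	Suppose that $a_0\neq g(b)$. For each $x\in G$, there is an index $j$ such that $P$ and $g$ differ at $x^{(j-1)}$ and agree at $x^{(j)}$. Given $x_1,\ldots,x_{j-1}$, this is possible for at most $d$ values of $x_j$, since two distinct polynomial maps of degree at most $d$ have to agree there. Thus, $G$ has density at most $Md/q<49/50$, a contradiction. This proves \eqref{eq:claim}.

	\emph{Step 4: Averaging.}
	Let $\mu_E>0$ be attained by the noncanonical label $\alpha$. For at least half of the points $b\in E$, the conclusion of \eqref{eq:claim} fails for $a_0:=\alpha(b)$. For these points, \eqref{eq:claim} and \eqref{eq:isolated} give $\mu_E\leq(2M+3)\eta(b)$. If $b$ and $x$ are independent and uniform, each $x^{(j)}$ is uniform. Consequently,
	\[
		\avg_E\mu_E^2\leq2(2M+3)^2\avg_b\eta(b)^2=2(2M+3)^2(M+1)\zeta^{-1}\avg_x\chi(x).
	\]
	Since $2(2M+3)^2(M+1)\leq15M^3$, the assertion follows from \eqref{eq:collisions} and \eqref{eq:field_size}.
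\end{proof}

\subsection{The lower bound}

A \emph{finite pair} is given by rational points $x_{\tau,j}\in Q$, where $\tau\in\{1,\ldots,T\}$ and $j\in\Z_J$. We set $u_\tau:=\avg_jx_{\tau,j}$ and $(U,X):=(u_\tau,x_{\tau,j})$ for uniformly distributed $(\tau,j)$. Since repetitions are allowed, this covers all pairs with $\E[X\,|\,U]=U$ which take finitely many rational values with rational probabilities.

Given a finite pair and $\Theta$, we build a system. Take the least $e$ such that no flat has more than $2^e$ labels, and assign distinct vectors $v_\alpha\in\{0,1\}^e$ to the labels of each flat. For $\omega=(\omega_0,\omega')\in\Z_J\times\Z_J^e$, set $j_\alpha(\omega):=\omega_0+v_\alpha^\top\omega'\in\Z_J$. Two distinct vectors $v_\alpha$ differ by $\pm1$ in some coordinate. Hence, for uniform $\omega$, the indices $j_\alpha(\omega)$ belonging to one flat are uniform and pairwise independent. The blocks are indexed by the triples $i=(E,\tau,\omega)$, and we define
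\begin{equation}\label{eq:hard_system}
	z(y)_{E,\tau,\omega}:=\sum_\alpha y_{E,\alpha}\,x_{\tau,j_\alpha(\omega)}\in Q,\qquad
	\Omega_\Theta:=\{z(y)\,|\,y\in Y\}.
\end{equation}
For a fixed pair and fixed $\varepsilon$, this system is computable in polynomial time.

Let $y\in Y$. If $\Theta$ is satisfiable and $\alpha^*$ is the canonical label of $E$, we set
\[
	\theta_E:=y_{E,\alpha^*},\qquad
	\tilde z(y)_{E,\tau,\omega}:=u_\tau+\theta_E\,(x_{\tau,j_{\alpha^*}(\omega)}-u_\tau).
\]
Otherwise, $\theta_E:=0$ and $\tilde z(y)_{E,\tau,\omega}:=u_\tau$. In both cases, the blocks of $\tilde z(y)$ which belong to $E$ are distributed like $X_{\theta_E}$.

\begin{lemma}\label{lem:segments}
	Each $y\in Y$ satisfies $\norm{z(y)-\tilde z(y)}^2\leq2p\varepsilon\avg_E(1-\theta_E)^2$.
\end{lemma}
\begin{proof}
	The block $(E,\tau,\omega)$ of the difference is the sum of $y_{E,\alpha}(x_{\tau,j_\alpha(\omega)}-u_\tau)$ over the noncanonical labels. As functions of $\omega$, these terms are centered and pairwise independent. Since $\E|X-U|^2\leq\E|X|^2\leq p$, we obtain
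	\[
		\norm{z(y)-\tilde z(y)}^2\leq p\avg_E\sum_{\alpha\text{ noncanonical}}y_{E,\alpha}^2\leq p\avg_E\mu_E(1-\theta_E),
	\]
	where $\mu_E$ is the largest noncanonical entry of $y_E$. We apply Theorem~\ref{thm:rigidity} to $\Delta:=y-y^*$ if $\Theta$ is satisfiable, and to $\Delta:=y$ otherwise. In both cases, $|\Delta_E|_1\leq2(1-\theta_E)$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
	Let $c\geq0$ and $\delta>0$. There is a polynomial-time map from unambiguous formulas $\Theta$ to $\delta$-regular systems $\Omega_\Theta$ such that
	\begin{enumerate}
		\item $\calR^*(\Omega_\Theta)\leq c+\delta$ if $\Theta$ is satisfiable, and
		\item $\calR^*(\Omega_\Theta)\geq\val(c)-\delta$ otherwise.
	\end{enumerate}
	Consequently, for each $v<\val(c)$ and each $\delta>0$, it is hard to find $z\in\Omega$ with $\calR(z)\leq v$ in all $\delta$-regular systems with $\calR^*(\Omega)\leq c+\delta$.
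\end{theorem}
\begin{proof}
	Choose an admissible pair with $\E\,r(X)\leq c$ and $\E\,r(U)\geq\val(c)-\delta/4$. Its law is a weak limit of laws of finite pairs. Indeed, cut $Q$ into small boxes, and replace $U$ by its conditional mean given the box containing $U$. This is also the conditional mean of $X$. Then approximate the probabilities of the boxes by rational numbers and the conditional laws of $X$ by uniform distributions on $J$ rational points, and reset $U$ to the exact means. The functions $(u,x)\mapsto\psi(x_\theta,x_{\theta'})$ are uniformly bounded and equicontinuous. Hence, there is a finite pair with
	\[
		\E\,r(X)\leq c+\delta,\qquad
		\E\,r(U)\geq\val(c)-\delta/2,\qquad
		\E\,\psi(X_\theta,X_{\theta'})\geq-\tfrac\delta2\mathtt e
	\]
	for all $\theta,\theta'\in[0,1]$. We use this pair in \eqref{eq:hard_system}.

	By Lemma~\ref{lem:segments}, Markov's inequality, and uniform continuity, we can fix $\varepsilon$, independently of $\Theta$, so small that replacing points $z(y)$ by $\tilde z(y)$ changes the means of $r$ and of each component of $\psi$ by at most $\delta/2$. For $y,y'\in Y$ with associated numbers $\theta_E,\theta_E'$, we have
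	\[
		\avg_i\psi(\tilde z(y)_i,\tilde z(y')_i)=\avg_E\E\,\psi(X_{\theta_E},X_{\theta_E'})\geq-\tfrac\delta2\mathtt e.
	\]
	Thus, $\Omega_\Theta$ is $\delta$-regular. If $\Theta$ is satisfiable, then $\calR(z(y^*))=\E\,r(X)$. Otherwise, $\calR(\tilde z(y))=\E\,r(U)$ holds for all $y\in Y$. This shows (a) and (b).

	For the last assertion, decrease $\delta$ so that $v<\val(c)-\delta$. Run a hypothetical algorithm on $\Omega_\Theta$ for its polynomial time bound. Check by linear programming whether the output lies in $\Omega_\Theta$, and evaluate its residual to a sufficient fixed accuracy. This decides satisfiability of $\Theta$.
\end{proof}

For $c=0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give a dichotomy.

\begin{corollary}
	Assume $\NP\neq\RP$. Then the following statements are equivalent.
	\begin{enumerate}
		\item For each $\varepsilon>0$, there are $\delta>0$ and a polynomial-time algorithm which finds a point with $\calR(z)\leq\varepsilon$ in each $\delta$-regular system with $\calR^*(\Omega)\leq\delta$.
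		\item Statement \textup{(a)} holds with Algorithm~\ref{alg:field}, a rational polynomial field, and a number of steps which does not depend on the system.
		\item Each admissible pair with $r(X)=0$ almost surely satisfies $r(U)=0$ almost surely.
	\end{enumerate}
\end{corollary}

\section{Applications to complementarity systems}\label{sec:applications}

From now on, $p=2$. No tolerance appears in the assumptions of this section.

\subsection{The minimum and the Fischer--Burmeister residual}

For a function $\varphi$ from \eqref{eq:NCP}, we set $\calF(z):=(\varphi(z_1),\ldots,\varphi(z_n))$ and $r:=\varphi^2$, so that $\calR=\norm\calF^2$. Both functions are Lipschitz continuous with constant $3$. We assume that there is an unknown point $\bar z\in\Omega$ such that
\begin{equation}\label{eq:one_sided}
	\forall z\in\Omega\colon\quad\norm{z-\bar z}\leq L\norm{\calF(z)-\calF(\bar z)}.
\end{equation}
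If $\calF(\bar z)=0$, this is a global error bound. Its local version follows from the rank condition on the Newton-derivative which is used in \cite[Section~3]{JMZ2023}.

\begin{lemma}\label{lem:exact}
	Let $(U,X)$ be a finite pair with $v:=\E|X-U|^2>0$ and
	\begin{equation}\label{eq:pair_bound}
		\forall\theta\in[0,1]\colon\quad(1-\theta)^2v\leq L_0^2\,\E\bigl(\varphi(X_\theta)-\varphi(X)\bigr)^2.
	\end{equation}
	Let $L>L_0$ and $\delta>0$. For small enough $\varepsilon$, the system \eqref{eq:hard_system} has the following properties. If $\Theta$ is satisfiable, $\bar z:=z(y^*)$ satisfies \eqref{eq:one_sided} and $\calR(\bar z)=\E\,r(X)$. Otherwise, $\calR^*(\Omega_\Theta)\geq\E\,r(U)-\delta$.
\end{lemma}
\begin{proof}
	In view of the proof of Theorem~\ref{thm:lower}, only \eqref{eq:one_sided} is new. Let $z:=z(y)$, $\tilde z:=\tilde z(y)$, and $\varrho:=\norm{\tilde z-\bar z}$. Then $\varrho^2=v\avg_E(1-\theta_E)^2$, so \eqref{eq:pair_bound} gives $\norm{\calF(\tilde z)-\calF(\bar z)}\geq\varrho/L_0$. Lemma~\ref{lem:segments} gives $\norm{z-\tilde z}\leq\varepsilon'\varrho$ with $\varepsilon':=(4\varepsilon/v)^{1/2}$. Hence,
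	\[
		\norm{z-\bar z}\leq(1+\varepsilon')\varrho,\qquad
		\norm{\calF(z)-\calF(\bar z)}\geq(1/L_0-3\varepsilon')\varrho,
	\]
	which yields \eqref{eq:one_sided} for small $\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:error_bound}
	Set $L_\varphi:=\sqrt2$ for $\varphi_{\min}$ and $L_\varphi:=1+\sqrt2$ for $\varphi_\textup{FB}$. Consider the systems which have a solution $\bar z$ satisfying \eqref{eq:one_sided}.
	\begin{enumerate}
		\item If $L<L_\varphi$, Algorithm~\ref{alg:field} with a suitable field finds a point with $\calR(z)\leq\varepsilon$ in $O\bigl((L_\varphi^2-L^2)^{-2}\varepsilon^{-2}\bigr)$ steps.
		\item If $L>L_\varphi$, it is hard to find a point with $\calR(z)\leq1/25$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Note that $L_\varphi=\sqrt2/\varphi(1,1)$.

	(a) For $u=(a,b)$, set $w(u):=(b,a)$ if $a,b>0$, and $w(u):=27\min(u,0)$ otherwise, where the minimum is componentwise. We claim that each zero $x=(\bar a,\bar b)$ of $\varphi$ satisfies
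	\begin{equation}\label{eq:field_error_bound}
		2w(u)^\top(u-x)\geq L_\varphi^2\varphi(u)^2-|u-x|^2.
	\end{equation}
	Let $a,b>0$. Then $w(u)^\top(u-x)=ab+(a-\bar a)(b-\bar b)\geq ab-|u-x|^2/2$. Moreover, $0\leq\varphi(u)\leq\varphi(1,1)\sqrt{ab}$. For the FB function, this follows from $\varphi_\textup{FB}(u)=2ab/(a+b+|u|)$. This proves \eqref{eq:field_error_bound} in the first case. In the second case, $\max(u,0)$ is a zero of $\varphi$, so $|\varphi(u)|\leq3|\min(u,0)|$. Hence, $2w(u)^\top(u-x)\geq54|\min(u,0)|^2\geq6\varphi(u)^2$, and $L_\varphi^2<6$ gives \eqref{eq:field_error_bound}.

	Averaging \eqref{eq:field_error_bound} and using \eqref{eq:one_sided}, we get $(L_\varphi^2-L^2)\calR(z)\leq2\langle\mathbf w(z),z-\bar z\rangle$ on $\Omega$. Now Lemma~\ref{lem:regret} applies.

	(b) Let $U:=(1/2,1/2)$, and let $X$ be uniform on $\{(1,0),(0,1)\}$. Then $v=1/2$ and $\varphi(X)=0$. As $\varphi$ is concave, $\varphi(X_\theta)\geq(1-\theta)\varphi(1,1)/2$, so \eqref{eq:pair_bound} holds with $L_0=L_\varphi$. Since $r(U)>1/25$ for both functions, Lemma~\ref{lem:exact} gives the assertion.
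\end{proof}

Next, we allow for systems without a solution.

\begin{theorem}\label{thm:inconsistent}
	Let $\varphi=\varphi_{\min}$ and $L\in(1,\sqrt2)$. Consider the systems which contain a point $\bar z$ satisfying \eqref{eq:one_sided}.
	\begin{enumerate}
		\item Algorithm~\ref{alg:field} with $w(a,b):=\min(a,b)\,(1,1)$ finds, in $O(\varepsilon^{-2})$ steps, a point with
		\[
			\calR(z)\leq\frac{\calR(\bar z)+\varepsilon}{2-L^2}.
		\]
		\item For each $\rho<1/(2-L^2)$, there is $\varepsilon>0$ such that it is hard to find a point with $\calR(z)\leq\rho\,\calR(\bar z)+\varepsilon$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	(a) For $u,x\in\R^2$, write $\min u$ and $\max u$ for the smaller and the larger entry, and set
	\[
		\gamma:=\min u,\qquad D:=\min u-\min x,\qquad B:=\max x-\max u,\qquad \sigma:=L^2-1.
	\]
	Then $\mathtt e^\top(x-u)=B-D$. As sorting is nonexpansive, $|x-u|^2\geq D^2+B^2$. Therefore,
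	\[
		(1-\sigma)\gamma^2-(\gamma-D)^2+\frac{L^2D^2-|x-u|^2}{\sigma}+2\gamma\,\mathtt e^\top(x-u)
		\leq-\frac{(\sigma\gamma-B)^2}{\sigma}\leq0.
	\]
	We average over $(u,x):=(z_i,\bar z_i)$ and use \eqref{eq:one_sided}. This gives
	\[
		(2-L^2)\calR(z)\leq\calR(\bar z)+2\langle\mathbf w(z),z-\bar z\rangle,
	\]
	and Lemma~\ref{lem:regret} applies.

	(b) Choose a rational $\sigma\in(0,L^2-1)$ with $\rho(1-\sigma)<1$. Let $\xi$ be $0$ with probability $\sigma$ and $1$ otherwise. Let $X$ have the entries $(1+\sigma)/2$ and $\xi/2$ in random order, and set $U:=\E X=(1/2,1/2)$. Then
	\[
		v=\sigma(1+\sigma)/4,\qquad\varphi(X_\theta)-\varphi(X)=(1-\theta)(1-\xi)/2,
	\]
	so \eqref{eq:pair_bound} holds with $L_0^2=1+\sigma<L^2$. We have $\E\,r(X)=(1-\sigma)/4$ and $r(U)=1/4$, and Lemma~\ref{lem:exact} gives the assertion.
\end{proof}

The field in Theorem~\ref{thm:inconsistent} is not a gradient. Descent on $\calR$ has no comparable guarantee for any $L>1$.

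\begin{example}
	Let $n=1$ and $\beta\in(0,1)$, and let $\Omega$ consist of the points $\frac12(1+\beta\theta,(1+\beta)(1-\theta))$, $\theta\in[0,1]$. The endpoint $\theta=1$ is a solution. Since $\varphi_{\min}\geq(1-\theta)/2$, it satisfies \eqref{eq:one_sided} with $L^2=\beta^2+(1+\beta)^2$, which tends to $1$ as $\beta\to0$. Nevertheless, $\theta=0$ is a strict local minimizer of $\calR$ on $\Omega$ with value $1/4$.
\end{example}

\subsection{Systems with bounded handicap}

We finally drop the bounds and consider a plain over-determined system. Let $\mathcal A\subset(\R^2)^n$ be a rational affine subspace, and set
\[
	\Omega:=\{z\in\mathcal A\,|\,z\geq0\},\qquad
	\Gamma(z):=\sum_ia_ib_i,\qquad\Gamma^*:=\inf_{z\in\Omega}\Gamma(z),
\]
where $z_i=(a_i,b_i)$. For $z,z'\in\mathcal A$, let $\pi_i:=(a_i-a_i')(b_i-b_i')$. Following \cite{KojimaEtAl1991}, the system has \emph{handicap at most $\kappa$} if, for all $z,z'\in\mathcal A$,
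\begin{equation}\label{eq:handicap}
	\sum_{\pi_i<0}|\pi_i|\leq(1+4\kappa)\sum_{\pi_i>0}\pi_i.
\end{equation}

\begin{theorem}\label{thm:handicap}
	Let $\kappa\in(0,1/4)$ and $\rho_\kappa:=(1+4\kappa)/(1-4\kappa)$. Consider the systems with handicap at most $\kappa$ and $\Omega\neq\emptyset$.
	\begin{enumerate}
		\item Each stationary point $z$ of $\Gamma$ on $\Omega$ satisfies $\Gamma(z)\leq\rho_\kappa\Gamma^*$. Given a rational $\tau\geq\rho_\kappa\Gamma^*$, a point $z\in\Omega$ with $\Gamma(z)\leq\tau$ can be computed in polynomial time.
		\item For each $\rho<\rho_\kappa$, it is hard to find $z\in\Omega$ with $\Gamma(z)\leq\rho\,\Gamma^*$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	(a) A rational quadratic program which is feasible and bounded from below has a minimizer of polynomial encoding length, see \cite{Vavasis1990}. Let $\bar z$ be such a minimizer of $\Gamma$, let $z\in\Omega$, and set $B:=\sum_i(a_i\bar b_i+\bar a_ib_i)$. For the pair $z,\bar z$, we have $\sum_i\pi_i=\Gamma(z)+\Gamma^*-B$ and $\pi_i\leq a_ib_i+\bar a_i\bar b_i$. Hence, \eqref{eq:handicap} gives $B\leq(1+4\kappa)(\Gamma(z)+\Gamma^*)$, and
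	\begin{equation}\label{eq:cut}
		\nabla\Gamma(z)^\top(\bar z-z)=B-2\Gamma(z)\leq(1-4\kappa)\bigl(\rho_\kappa\Gamma^*-\Gamma(z)\bigr).
	\end{equation}
	At a stationary point, the left-hand side is nonnegative. This proves the first claim.

	For the second one, we separate from $\bar z$ while testing a weaker property, an idea which is also used in \cite{AnagnostidesEtAl2025}. By \cite[Theorem~6.4.1]{GLS1988}, there is an oracle-polynomial algorithm which, given a strong separation oracle for a rational polyhedron and a bound on its facet complexity, finds a point of it or asserts that it is empty. We run it with a polynomial bound which is valid for both $\{\bar z\}$ and $\emptyset$. A query $z\notin\Omega$ is answered by a violated constraint. If $z\in\Omega$ and $\Gamma(z)>\tau$, we answer with $\nabla\Gamma(z)$, which strictly separates $z$ from $\bar z$ by \eqref{eq:cut}. In the remaining case, we stop and return $z$. All answers are valid for both $\{\bar z\}$ and $\emptyset$, and no output is correct for both. Hence, we stop within the time bound.

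	(b) We may assume $\rho\geq1$. Choose a rational $\beta$ with $1/(2\rho_\kappa)<\beta<1/(2\rho)$. Since $1/2+1/(2\rho_\kappa)=1/(1+4\kappa)$, we can fix a rational $\varepsilon\in(0,1)$ such that
	\[
		(1+4\kappa)(1/2+\beta-2\varepsilon)\geq1,\qquad(1-\varepsilon)/2>\rho\beta.
	\]
	We use the flats and labels of Section~\ref{sec:encoding}. Let $y$ range over all consistent families with $\sum_\alpha y_{E,\alpha}=1$ for all $E$. The space $\mathcal A$ consists of the vectors with one block $(y_{E,\alpha},y_{E,\alpha'})$ for each unordered pair of distinct labels of a flat, and one block $(\beta y_{E,\alpha},y_{E,\alpha})$ for each label. Then $\Omega$ corresponds to $Y$.

	Let $\Delta$ be the difference of two such families. As the entries of $\Delta_E$ sum to zero, its positive and its negative part have the same mass $\sigma_E$. For the associated products $\pi_i$, we find
	\[
		\sum_{\pi_i<0}|\pi_i|=\sum_E\sigma_E^2,\qquad
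		\sum_i\pi_i=-(1/2-\beta)\sum_E|\Delta_E|^2.
	\]
	The canonical entry of $\Delta_E$, if any, has modulus at most $\sigma_E$. Thus, $|\Delta_E|^2\leq\sigma_E^2+2\mu_E\sigma_E$, and Theorem~\ref{thm:rigidity} gives $\sum_E|\Delta_E|^2\leq(1+4\varepsilon)\sum_E\sigma_E^2$. It follows that
	\[
		\sum_{\pi_i>0}\pi_i\geq(1/2+\beta-2\varepsilon)\sum_E\sigma_E^2,
	\]
	so the handicap is at most $\kappa$.

	Let $n_0$ be the number of flats. For $y\in Y$, the gap equals
	\[
		\sum_E\bigl((1-|y_E|^2)/2+\beta|y_E|^2\bigr).
	\]
	If $\Theta$ is satisfiable, $y^*$ shows $\Gamma^*\leq\beta n_0$. Otherwise, Theorem~\ref{thm:rigidity} applied to $y$ gives $\avg_E|y_E|^2\leq\avg_E\mu_E\leq\varepsilon$. Each point of $\Omega$ then has gap at least $(1-\varepsilon)n_0/2>\rho\beta n_0$. Hence, an algorithm with factor $\rho$ decides satisfiability of $\Theta$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

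For over-determined systems with affine data and bounded polyhedral constraints, we identified the best residual which can be guaranteed in polynomial time, unless $\NP=\RP$, under any continuous separable regularity condition imposed up to a tolerance. A projection method with a separable field reaches this value. It is, thus, a natural replacement for the gradient steps in globalized nonsmooth LM methods. Depending on the class, an optimal field may be the gradient of a merit function, as for bounded handicap, while in other classes descent on the residual fails.

Several questions remain open. We removed the tolerance only for the classes of Section~\ref{sec:applications}, and we do not claim that this is always possible. An exact condition on all secants may allow for better algorithms. Next, the field in Theorem~\ref{thm:upper} comes from a duality argument, and we give no general bound on the number of steps in terms of the accuracy. Finally, Theorem~\ref{thm:upper} relies on convexity of the feasible set, so the nonlinear stationarity systems of bilevel optimization require new ideas.

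\end{document}
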